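# Refresh-and-Replay for Minimax All-Pairs Shortest Paths in Unknown MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long one trajectory of an unknown communicating Markov decision process (MDP) must be to reveal the optimal expected travel time $d(s,g)$ between every two states, together with policies that nearly attain it. The largest travel time is the diameter $D$. The existing approach estimates the whole transition kernel. With $S$ states and $A$ actions, it uses $\widetilde{\mathcal O}(D^3S^2A/\varepsilon^2)$ steps to find $D$ within relative error $\varepsilon$.

We determine the minimax rate up to logarithmic factors. For every $\theta\in[0,1]$, error $\varepsilon(d(s,g)+\theta D)$ on all pairs takes $\widetilde\Theta(DSA\min\{D,1/\theta\}/\varepsilon^2)$ steps, and estimating the diameter takes $\widetilde\Theta(DSA/\varepsilon^2)$ steps. Our algorithm needs no reset and no knowledge of $D$, and its guarantee has no lower-order term.

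## 1 Introduction

The optimal travel times between states are among the most basic quantities of an MDP. They are the value functions of goal-conditioned reinforcement learning (Kaelbling, 1993). Their maximum, the diameter, governs average-reward learning (Jaksch et al., 2010), and estimates of it are used to tune algorithms that have no prior knowledge (Tuynman et al., 2024). We want to learn all travel times, and a policy for each goal, from one continuing trajectory.

Two obstacles stand in the way of an optimal rate. The first is that there are about $S^2$ start–goal pairs. Work on autonomous and multi-goal exploration treats one start state, to which the agent can reset (Lim and Auer, 2012; Tarbouriech et al., 2022; Cai et al., 2022; Chen et al., 2023). Repeating such a method from every start would cost a factor $S$.

The second is that a planner evaluates each empirical transition law on value functions computed from the same adaptively collected data. Model-based regret bounds for stationary dynamics pay for this with an additive term proportional to $S^2A$ (Tarbouriech et al., 2021b; Zamir et al., 2026). Zhang et al. (2024) remove the term by counting profiles of sample sizes, but their argument uses a separate kernel at each stage of an episode.

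The closest work is GOSPRL (Tarbouriech et al., 2021a), which treats both diameter estimation and goal-free exploration without resets. It collects enough samples to estimate every row of the kernel, and needs $\widetilde{\mathcal O}(D^3S^2A/\varepsilon^2)$ steps for the diameter. Its goal-free guarantee also covers arbitrary costs and is quadratic in $S$ in the worst case. Wang (2026) uses the same access model to identify a policy for one known reward.

We introduce Refresh-and-Replay and prove lower bounds that match its guarantee. Its navigator discards the data of a state–action pair at a *random* visit. The errors at these visits form an unbiased sample of the errors along the trajectory. They are also easy to control jointly, because discarded data never enter a later plan. The algorithm trains this navigator on random unresolved start–goal pairs, then replays it to obtain fresh data that certify most of them. To our knowledge, this gives the first optimal rates for all-pairs shortest paths and for diameter estimation from a single trajectory.

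Section 2 states the problem, and Section 3 gives the algorithm and the two main theorems. Section 4 presents the lemmas behind the upper bound. All proofs are in the appendices.

## 2 Problem Formulation

The MDP has state space $\mathcal S$ of size $S\ge2$ and $A$ actions. Playing $x=(s,a)$ leads to a state drawn from an unknown law $P_x$. We write $P_xV=\sum_{s'}P_x(s')V(s')$. The learner observes one trajectory and cannot reset it.

Let $d(s,g)$ be the least expected time to reach $g$ from $s$, with $d(g,g)=0$. We assume only that $D:=\max_{s,g}d(s,g)$ is finite. A *goal-conditioned policy* assigns an action $\pi(s,g)$ to each $s\ne g$, and $d^\pi(s,g)$ denotes its expected travel time.

We use two standard facts (Bertsekas and Tsitsiklis, 1991). First, $d(s,g)=1+\min_aP_{s,a}d(\cdot,g)$ for $s\ne g$. Second, for any $u:\mathcal S\to[0,\infty)$,

$$
1+P_{s,\pi(s,g)}u\le u(s)\ \text{ for all }s\ne g\quad\Longrightarrow\quad d^\pi(\cdot,g)\le u. \tag{1}
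$$

Given $\varepsilon\in(0,1]$ and $\theta\in[0,1]$, the learner must stop and return $\widehat d$ and $\widehat\pi$ such that

$$
d(s,g)\le d^{\widehat\pi}(s,g)\le\widehat d(s,g)\le d(s,g)+\varepsilon\bigl(d(s,g)+\theta D\bigr)\qquad\text{for all }s,g. \tag{2}
$$

**Remark.** The choice $\theta=0$ asks for relative accuracy on every pair. The choice $\theta=1$ asks for additive accuracy of order $\varepsilon D$. In that case $\widehat D:=\max_{s,g}\widehat d(s,g)$ lies in $[D,(1+2\varepsilon)D]$.

## 3 Refresh-and-Replay

### 3.1 Algorithm

The inputs are $\varepsilon$, $\theta$ and a confidence level $\delta\in(0,1)$. The algorithm tries the scales $H=2,4,8,\dots$ in turn. At scale $H$ it sets

$$
\zeta=\frac{\varepsilon}{400},\qquad \ell=\max\{1,\theta H\},\qquad \alpha=\frac{2\iota}{\zeta},\qquad L=\Bigl\lceil\frac H\zeta\Bigr\rceil,
$$

$$
K=\Bigl\lceil\frac{120\,HSA\,\iota^2}{\zeta^2\ell}\Bigr\rceil,\qquad B=300HK\iota,\qquad N=B+KL .
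$$

Here $\iota$ is the least positive integer with $2^\iota\ge N^4/\delta$. Since $N$ is polynomial in $\iota$, we have $\iota=\mathcal O(\log(HSA/(\varepsilon\delta)))$.

We also use the concave function

$$
\psi(v)=v+\zeta\,v(2H-v)/H,\qquad v\in[0,H],
$$

extended with slope one outside $[0,H]$. Its slope always lies in $[1,2]$, and $v\le\psi(v)\le(1+2\zeta)v$ for $v\ge0$.

**Posterior-Mean Planning.** A *dataset* holds one batch of $n_x\ge0$ observed successors for each pair $x$. Let $\widehat P_x$ be their empirical law, chosen arbitrarily if $n_x=0$, and let $q_x=\alpha/(n_x+\alpha)$. For a goal $g$ and a number $b$, consider the equations

$$
V(g)=0,\qquad V(s)=\min_aQ(s,a)\ \ (s\ne g),\qquad Q(x)=\operatorname{clip}_{[0,H]}\bigl(1+(1-q_x)\widehat P_xV+q_xb\bigr). \tag{3}
$$

They define a monotone contraction of $[0,H]^{\mathcal S}$, so they have a unique solution. We write $\underline V_g$ for the solution with $b=-4H$ and $\overline V_g$ for the solution with $b=5H$. A *greedy* action minimizes $Q(s,\cdot)$, with ties broken by a fixed rule.

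The model in (3) is a Dirichlet posterior mean with pseudo-count $\alpha$ on a fictitious terminal state of value $b$. Fictitious transitions appear in Szita and Lőrincz (2008), bonuses of order $1/n$ in Ménard et al. (2021), and exploration under a Dirichlet posterior mean in Gu et al. (2026). Our guarantees are frequentist.

**Navigation with Random Refreshes.** A *navigator* keeps a working batch and a buffer for each pair, both initially empty. At state $s$ with goal $g\ne s$, it does the following.

1. It computes $\underline V_g$ from the working batches and plays the greedy pair $x=(s,a)$.
2. It appends the observed successor to the buffer of $x$.
3. With probability $1/(16(n_x+\alpha))$, it *refreshes* $x$. The working batch is discarded, the buffer becomes the working batch, and a new buffer is started.

**Rounds.** The algorithm maintains a set $U$ of unresolved start–goal pairs. Each round creates a new navigator, the *carrier*, whose only job is to move the agent to requested states.

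An *episode* of a navigator $\mathsf N$ draws $(s,g)$ uniformly from $U$ and lets the carrier bring the agent to $s$. It then runs $\mathsf N$ until $g$ is reached or $L$ steps have passed. The carrier's steps count toward the total time, but they are not part of the episode's data. A round has three parts.

1. *Training.* Run $K$ episodes of one new navigator. Let $\mathsf N_k$ be its memory before episode $k$, and let $\underline V^k_g$ be the corresponding values. Set $\underline d(s,g)=\max_k\underline V^k_g(s)/(1+2\zeta)$.
2. *Replay.* Run $2\iota$ blocks of $K$ episodes. Each episode uses a disposable copy of $\mathsf N_k$, with $k$ drawn uniformly. Let $C_{r,x}$ count the plays of $x$ in block $r$, and set $n_x=\min_{r\le\iota}C_{r,x}$. Form a dataset from the first $n_x$ successors of each $x$ in the last $\iota$ blocks.
3. *Certification.* Compute $\overline V_g$ from this dataset for every $g$, with greedy actions $\overline\pi(s,g)$. Set $\overline d(s,g)=\psi(\overline V_g(s))$. Remove from $U$ every pair with

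$$
\overline d(s,g)<H\quad\text{and}\quad \overline d(s,g)-\underline d(s,g)\le100\zeta\bigl(\underline d(s,g)+\ell\bigr). \tag{4}
$$

A round is abandoned, and called *void*, if it reaches $B$ steps or if the last $\iota$ blocks contain too few samples of some pair.

Training on the unresolved tasks and removing the solved ones follows the collaborative learning algorithm of Blum et al. (2017). Fixing sample sizes from one half of the data follows Li et al. (2024).

> **Algorithm 1: Refresh-and-Replay**
>
> For $H=2,4,8,\dots$:
>
> 1. Set $U\leftarrow\{(s,g):s\ne g\}$.
> 2. Run rounds until $U$ is empty or $\iota$ rounds have been used.
> 3. If $U$ is empty, stop. For each $(s,g)$, take the non-void round at this scale with the smallest $\overline d(s,g)$. Return its $\overline d(s,g)$ and $\overline\pi(s,g)$ as $\widehat d(s,g)$ and $\widehat\pi(s,g)$.

### 3.2 Main Guarantee

**Theorem 1 (Upper bound).** *In every communicating MDP, with probability at least $1-\delta$, Algorithm 1 returns an output satisfying (2) after at most*

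$$
\mathcal O\!\left(\frac{DSA}{\varepsilon^2}\,\min\Bigl\{D,\frac1\theta\Bigr\}\,\log^4\frac{DSA}{\varepsilon\delta}\right)
$$

*steps. The hidden constant is universal, and $1/0=\infty$.*

**Theorem 2 (Lower bounds).** *Let $S\ge4$, $A\ge2$, $D_0\ge6\log_2S$, $\varepsilon\le1/40$ and $\theta\in[0,1]$. Suppose a learner uses at most $T$ steps and succeeds with probability at least $3/4$ on every MDP with at most $S$ states, $A$ actions and diameter $D\le D_0$. For a universal $c>0$, the following hold.*

*(i) If success means $|\widehat d-d|\le\varepsilon(d+\theta D)$ on all pairs, then $T\ge c\,D_0SA\min\{D_0,1/\theta\}/\varepsilon^2$. The same bound holds if success means $d^{\widehat\pi}-d\le\varepsilon(d+\theta D)$ on all pairs.*

*(ii) If success means $|\widehat D-D|\le\varepsilon D$, then $T\ge c\,D_0SA/\varepsilon^2$. This holds even if the learner may sample any pair at every step.*

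Learning every route to additive accuracy is therefore no harder, up to logarithms, than estimating the single number $D$ with a simulator. Relative accuracy on all pairs costs another factor $D$. That factor comes entirely from navigation, as the remark at the end of Section 4 shows.

## 4 Theoretical Analysis

The analysis has three parts. We transfer Bellman inequalities between the planning model and the true one, bound the time a navigator uses, and show that each round resolves a constant share of the remaining pairs.

Fix a scale $H$ and put $\beta=\delta/N$. Since $N\ge100HSA\iota/\zeta$ and $2^\iota\ge N^4/\delta$,

$$
11NS^2A\,2^{-\iota}\le\beta\le\frac1{100},\qquad H\beta\le\zeta,\qquad 2\iota\beta\le\frac{\delta}{2H}. \tag{5}
$$

### 4.1 Transfer between Models

For $V\in[0,H]^{\mathcal S}$, define the deviation of the batch of $x$ by

$$
\Delta_x(V)=\max\bigl\{0,\ P_x\psi(V)-\psi(\widehat P_xV),\ \widehat P_x\psi(V)-\psi(P_xV)\bigr\},\qquad \mathcal E_x(V)=\frac{\zeta n_x}{4H}\Delta_x(V).
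$$

The curvature of $\psi$ absorbs the variance part of the sampling error. This is why (3) needs no variance bonus.

**Lemma 3 (One batch).** *Let the batch of $x$ consist of $n_x$ independent draws from $P_x$, with $n_x$ and all other batches fixed.*

*(i) For fixed $V$, $\ \mathbb E\,e^{\mathcal E_x(V)}\le3$.*

*(ii) For $V=\underline V_g$ or $V=\overline V_g$, $\ \mathbb E\,e^{\mathcal E_x(V)}\le4(n_x+1)$.*

Part (ii) uses the leave-one-out construction of Agarwal et al. (2020) and Li et al. (2020).

**Lemma 4 (Transfer).** *Fix a dataset and a goal $g$.*

*(i) Let $f\in[0,H]^{\mathcal S}$ satisfy $f(g)=0$ and $\max_x\mathcal E_x(f)\le\iota$. Suppose every $s\ne g$ with $f(s)<H$ has a pair $x=(s,a)$ with $1+P_xf+cq_xH\le f(s)$. If $c=0$, then $\underline V_g\le\psi(f)$. If $c=9$, then $\overline V_g\le\psi(f)$.*

*(ii) Let $V=\underline V_g$, and let $x$ be greedy at a state $s\neq g$ with $V(s)<H$. Then*

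$$
1+P_x\psi(V)\le\psi(V(s))+q_xH\bigl(12+2\mathcal E_x(V)/\iota\bigr).
$$

*(iii) Let $V=\overline V_g$, and let $x$ be greedy at a state $s\ne g$ with $V(s)<H$. If $\mathcal E_x(V)\le\iota$, then $1+P_x\psi(V)\le\psi(V(s))$.*

Both lemmas are proved in Appendix A.

### 4.2 Navigation Time

Consider a new navigator that makes a bounded number of *trips* and at most $N$ steps in total. A trip has a start and a goal, and it ends at the goal or when it is interrupted. Starts, goals and interruptions may depend on the past and on outside randomness.

At the navigator's step $t$, let $x_t=(s_t,a_t)$ be the pair played and $V_t$ the value function used. Let $q_t=q_{x_t}$ and $\mathcal E_t=\mathcal E_{x_t}(V_t)$, both computed before the step. Let $\xi_t$ indicate a refresh, and let $M=\sum_t\xi_t$.

**Lemma 5 (Errors at refresh times).** *We have $\mathbb EM\le SA\iota$ and $\mathbb E\sum_t\xi_t\mathcal E_t\le\iota\,\mathbb EM+1$.*

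This lemma is what removes the extra factor $S$. A bound uniform over all value functions would allow each $\mathcal E_t$ to be of order $S$. Instead, we fix the list of refreshed pairs and their goals. The batch discarded first affects only the first error in the list, so it can be integrated out by Lemma 3(ii). The same then applies to the second batch, and so on. Summing over lists costs only a logarithm per refresh.

The summation is related to the profile counting of Zhang et al. (2024) and the resampling tables of Moser and Tardos (2010). Appendix B proves the lemma and the following consequence.

**Proposition 6 (Navigation).** *(i) With probability at least $1-\beta$, we have $\underline V_g\le(1+2\zeta)d(\cdot,g)$ at all times and for all $g$.*

*(ii) Let $H\ge2D$, and let $v_k$ be the value $\underline V_g(s)$ for the start and goal of trip $k$ when that trip begins. The expected number of steps is at most*

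$$
(1+2\zeta)\,\mathbb E\sum_kv_k+R,\qquad R:=500\,HSA\,\iota^2/\zeta .
$$

### 4.3 Certification and Progress

We measure progress by $\Phi(U)=\sum_{(s,g)\in U}(d(s,g)+\ell)$.

**Lemma 7 (One round).** *Condition on the history before a round, and let $U'$ be the unresolved set after it.*

*(i) With probability at least $1-2\beta$, the round is void or sound. Sound means that $\underline d\le d$ and*

$$
1+P_{s,\overline\pi(s,g)}\overline d(\cdot,g)\le\overline d(s,g)\quad\text{whenever }s\ne g\text{ and }\overline d(s,g)<H .
$$

*(ii) If $H\ge2D$, then $\mathbb E\,\Phi(U')\le\Phi(U)/2$.*

Appendix C proves Lemma 7, and Appendix D deduces Theorem 1. Theorem 2 is proved in Appendix E.

**Remark.** Suppose a simulator and a bound $H\ge2D$ are available. Draw $n_x=\lceil\alpha H/\zeta\rceil$ samples of each pair, so that $q_xH\le\zeta$. By Lemma 3, with probability at least $1-\beta$ we may apply Lemma 4(iii), and also Lemma 4(i) with $c=9$ and $f=(1+9\zeta)d(\cdot,g)$. Together with (1), this gives $d^{\overline\pi}\le\overline d\le(1+2\zeta)^2(1+9\zeta)d\le(1+\varepsilon)d$. Relative accuracy thus needs only $\widetilde{\mathcal O}(HSA/\varepsilon^2)$ simulator calls.

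## 5 Conclusion

We have determined, up to logarithmic factors, the trajectory length needed to learn all shortest paths of an unknown communicating MDP. The result covers every tolerance between additive and relative error, and it also gives the optimal rate for estimating the diameter. Random refreshes control the reuse of data during navigation, and replay turns an average guarantee into a certificate for each pair. We have not optimized constants or logarithms, and we have treated unit costs only.

## Appendix A: Transfer between Models

**Proof of Lemma 3.** Drop the index $x$. The case $n=0$ is trivial, so let $Y_1,\dots,Y_n$ be the draws.

(i) Put $\lambda=\zeta/H$ and $\sigma^2=\operatorname{Var}_P(V)$. Since $\psi$ is quadratic on $[0,H]$, we have $P\psi(V)=\psi(PV)-\lambda\sigma^2$. Hence

$$
P\psi(V)-\psi(\widehat PV)\le\max\{0,\,2(P-\widehat P)V-\lambda\sigma^2\},\qquad \widehat P\psi(V)-\psi(PV)=(\widehat P-P)\psi(V)-\lambda\sigma^2 .
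$$

It follows that $\mathcal E(V)\le\max\{0,Z_1,Z_2\}$, where $Z_j=\sum_i(X_{j,i}-\lambda^2\sigma^2/4)$ and

$$
X_{1,i}=\tfrac\lambda2\bigl(PV-V(Y_i)\bigr),\qquad X_{2,i}=\tfrac\lambda4\bigl(\psi(V(Y_i))-P\psi(V)\bigr).
$$

Each $X_{j,i}$ is centered and at most $1$. Its variance is at most $\lambda^2\sigma^2/4$, because $\psi$ is $2$-Lipschitz. The inequality $e^y\le1+y+y^2$ for $y\le1$ gives $\mathbb Ee^{Z_j}\le1$, which proves (i).

(ii) For $v\in[0,H]$, let $V^v$ solve (3) with $Q(x)$ replaced by the constant $v$. This function does not depend on the batch of $x$. If $\gamma<1$ is the contraction modulus, then

$$
\|V^v-V^{v'}\|_\infty\le\max\{|v-v'|,\ \gamma\|V^v-V^{v'}\|_\infty\},
$$

so $v\mapsto V^v$ is $1$-Lipschitz. By uniqueness, $V=V^v$ at $v=Q(x)$.

The map $V\mapsto\mathcal E(V)$ is $\lambda n$-Lipschitz in the maximum norm. Rounding $v$ to the nearest multiple of $H/n$ therefore gives

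$$
\mathcal E(V)\le\zeta/2+\max_{0\le i\le n}\mathcal E(V^{iH/n}).
$$

Part (i) and $3e^{\zeta/2}\le4$ finish the proof. ∎

**Proof of Lemma 4.** Since $\Delta_x\le\psi(H)\le2H$ and $\zeta\alpha=2\iota$,

$$
\Delta_x(V)=q_x\Delta_x(V)+\frac{n_x\Delta_x(V)}{n_x+\alpha}\le2q_xH\bigl(1+\mathcal E_x(V)/\iota\bigr). \tag{6}
$$

In particular, $\Delta_x(V)\le4q_xH$ when $\mathcal E_x(V)\le\iota$.

Before clipping, $Q(x)$ equals $1+\widehat P_xV+q_x(b-\widehat P_xV)$. The last term lies in $[-5q_xH,-4q_xH]$ for $b=-4H$, and in $[4q_xH,5q_xH]$ for $b=5H$.

(i) Let $F=\min\{\psi(f),H\}$. By monotonicity, it suffices to show that one application of (3) does not increase $F$. This is clear at $g$ and wherever $F=H$.

At any other state, $f(s)<H$, so take the pair $x$ from the hypothesis. In both cases the unclipped value at $x$ is at most

$$
1+\widehat P_x\psi(f)+(c-4)q_xH\le1+\psi(P_xf)+cq_xH\le\psi(f(s))=F(s).
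$$

The first inequality is (6), and the second uses that $\psi$ has slope at least one. Since $F(s)\ge0$, clipping preserves the bound.

(ii) As $V(s)<H$, the unclipped value at $x$ is at most $V(s)$. Thus $\widehat P_xV\le V(s)-1+5q_xH$, and so $\psi(\widehat P_xV)\le\psi(V(s))-1+10q_xH$. Now apply (6).

(iii) In the same way, $\widehat P_xV\le V(s)-1-4q_xH$, and so $\psi(\widehat P_xV)\le\psi(V(s))-1-4q_xH$. Again apply (6). ∎

## Appendix B: Navigation Time

We generate the navigator's randomness in advance, independently for each pair $x$. Let $n_{x,0}=0$. Given $n_{x,j}$, let $n_{x,j+1}$ be geometric on $\{1,2,\dots\}$ with parameter $1/(16(n_{x,j}+\alpha))$. Given all sizes, let batch $(x,j)$ consist of $n_{x,j}$ independent draws from $P_x$.

While $(x,j)$ is the working batch, plays of $x$ read their successors from batch $(x,j+1)$. A refresh occurs when that batch is exhausted. This construction reproduces the law of the run.

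A batch of more than $N$ samples never becomes a working batch. When such a batch appears in a dataset below, we keep only its first $N$ samples.

**Proof of Lemma 5.** *Number of refreshes.* Write $w_j=n_{x,j}+\alpha\ge1$. A geometric variable with parameter $p$ has the law of $\lceil X/r\rceil$, where $X$ is standard exponential and $r=-\log(1-p)$. For $p=1/(16w_j)$ we have $r\le p/(1-p)\le1/(15w_j)$. Since $\mathbb EX^{-1/2}=\sqrt\pi$,

$$
\mathbb E\bigl[w_{j+1}^{-1/2}\mid w_j\bigr]\le\sqrt{\frac{\pi}{15w_j}}\le\frac12w_j^{-1/2}.
$$

The pair $x$ is refreshed at least $j$ times only if $n_{x,j}\le N$. By Markov's inequality, this has probability at most $2^{-j}\sqrt{N+1}$. The expected number of refreshes of $x$ is therefore at most $\frac12\log_2(N+1)+2\le\iota$.

*Errors.* Condition on all batch sizes, and fix a list $z=((y_1,g_1),\dots,(y_m,g_m))$ of state–action pairs and goals. Let dataset $i$ assign to each pair $x$ the batch $(x,j)$ with $j=\#\{i'<i:y_{i'}=x\}$. Let $E_i$ be $\mathcal E_{y_i}(\underline V_{g_i})$ computed from dataset $i$, and let $b_i$ be the batch of $y_i$ in that dataset.

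The batch $b_i$ belongs to no later dataset, so $E_{i+1},\dots,E_m$ do not depend on it. Conditionally on all other batches, Lemma 3(ii) bounds the mean of $e^{E_i}$ by $4(N+1)$. Hence

$$
\mathbb E\,e^{E_i+\dots+E_m}\le4(N+1)\,\mathbb E\,e^{E_{i+1}+\dots+E_m}.
$$

With $Z(z)=\sum_iE_i$, induction gives $\mathbb Ee^{Z(z)}\le(4(N+1))^m$. There are $(S^2A)^m$ lists of length $m$, so by (5),

$$
\mathbb E\sum_ze^{Z(z)-\iota|z|}\le\sum_{m\ge0}\bigl(4(N+1)S^2Ae^{-\iota}\bigr)^m\le2 .
$$

Let $z^\star$ list the pairs and goals at the refreshes that actually occur. Then $|z^\star|=M$ and $Z(z^\star)=\sum_t\xi_t\mathcal E_t$. The term for $z^\star$ is at most the whole sum, so Jensen's inequality gives $\mathbb E[Z(z^\star)-\iota M]\le\log2$. ∎

**Proof of Proposition 6.** (i) Let $f_g=\min\{d(\cdot,g),H\}$. By Lemma 3(i) and a union bound, every batch $(x,j)$ with $j\le N$ has $\mathcal E_x(f_g)\le\iota$ for every $g$, except with probability $3NS^2Ae^{-\iota}\le\beta$.

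If $s\ne g$ and $f_g(s)<H$, an optimal action satisfies $1+P_xf_g\le d(s,g)=f_g(s)$. Lemma 4(i) with $c=0$ gives the claim.

(ii) At every step,

$$
1\le\psi(V_t(s_t))-P_{x_t}\psi(V_t)+q_tH\bigl(12+2\mathcal E_t/\iota\bigr)+\mathbf 1\{V_t(s_t)=H\}.
$$

This is Lemma 4(ii) if $V_t(s_t)<H$, and it is trivial otherwise. We sum over the steps and take expectations.

In expectation, $P_{x_t}\psi(V_t)$ may be replaced by the value of $\psi(V_t)$ at the successor. Within a trip, $V_t$ changes only at refreshes, and $0\le\psi(V_t)\le2H$. The first two terms therefore telescope to at most $\sum_k\psi(v_k)+2HM$.

Given the past, $\xi_t$ has mean $q_t/(16\alpha)$. Lemma 5 then gives

$$
\mathbb E\sum_tq_t\Bigl(12+\frac{2\mathcal E_t}\iota\Bigr)=16\alpha\,\mathbb E\sum_t\xi_t\Bigl(12+\frac{2\mathcal E_t}\iota\Bigr)\le16\alpha(14SA\iota+2)\le240\,\alpha SA\iota .
$$

On the event in (i), $V_t\le(1+2\zeta)D<H$. The indicators thus contribute at most $N\beta\le1$. The total is at most

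$$
(1+2\zeta)\,\mathbb E\sum_kv_k+2HSA\iota+240\,\alpha HSA\iota+1,
$$

and the last three terms sum to at most $250\,\alpha HSA\iota=R$. ∎

## Appendix C: Proof of Lemma 7

We analyze an ideal round that is never abandoned. Once the carrier has made $B$ steps, the agent is placed at each requested state for free. The successors in the last $\iota$ replay blocks are read from fresh i.i.d. streams, one for each pair. The dataset consists of the first $n_x$ entries of these streams, whether or not they are all observed. If the real round is not void, it agrees with the ideal one.

Given the training phase, the replay episodes are i.i.d. Given also the first $\iota$ blocks, the sizes $n_x\le KL\le N$ are fixed, and the dataset consists of independent samples.

**Soundness.** Let $W_g$ be the least solution in $[0,H]^{\mathcal S}$ of

$$
W_g(g)=0,\qquad W_g(s)=\min\Bigl\{H,\ \min_{x=(s,a)}\bigl(1+P_xW_g+9q_xH\bigr)\Bigr\}\quad(s\ne g). \tag{7}
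$$

It exists by monotone iteration from zero, and it depends on the dataset only through the sizes $n_x$.

Let $\mathcal G$ be the event that Proposition 6(i) holds for the trained navigator, and that $\mathcal E_x(\overline V_g)\le\iota$ and $\mathcal E_x(W_g)\le\iota$ for all $x$ and $g$. By Lemma 3 and (5),

$$
\mathbb P(\mathcal G^c)\le\beta+(4N+7)S^2Ae^{-\iota}\le2\beta .
$$

On $\mathcal G$ we have $\underline d\le d$. Also, $\overline d(s,g)<H$ implies $\overline V_g(s)<H$, so Lemma 4(iii) gives the required inequality. This proves part (i).

For later use, Lemma 4(i) with $c=9$ shows that on $\mathcal G$,

$$
\overline d(s,g)\le(1+2\zeta)^2W_g(s). \tag{8}
$$

**Average width.** From now on let $H\ge2D$, and let $\langle\cdot\rangle$ denote the average over $(s,g)\in U$. Consider one additional independent replay episode. Let $(s,g)$ be its start and goal, $\tau\le L$ its length, and $\nu_x$ its number of plays of $x$. Put $Y=\sum_xq_x\nu_x$, where $q_x$ refers to the replay dataset.

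By (7), $W_g(s')\le1+P_xW_g+9q_xH$ for every $s'\ne g$ and every $x=(s',a)$. Apply optional stopping to this inequality. Stop at time $\tau$, or earlier if the running sum of the $q_x$ reaches $1$.

The sum at the stopping time is at most $2\min\{1,Y\}$. The final value of $W_g$ is zero unless $Y\ge1$ or $\tau=L$, so it is at most $H\min\{1,Y\}+\zeta\tau$. Taking expectations gives

$$
\mathbb E\langle W\rangle\le(1+\zeta)\,\mathbb E\tau+19H\,\mathbb E\min\{1,Y\}. \tag{9}
$$

For the second term, use $\min\{1,y\}\le2y/(1+y)$, $\alpha\ge1$ and the definition of $n_x$. With $0/0=0$,

$$
\min\{1,Y\}\le\sum_x\frac{2\alpha\nu_x}{n_x+\nu_x}\le\sum_x\sum_{r\le\iota}\frac{2\alpha\nu_x}{C_{r,x}+\nu_x}.
$$

The additional episode is exchangeable with the $K$ episodes of block $r$. Hence $\nu_x/(C_{r,x}+\nu_x)$ has mean at most $1/(K+1)$, and

$$
19H\,\mathbb E\min\{1,Y\}\le38\,\alpha\iota HSA/K\le0.64\,\zeta\ell .
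$$

For the first term, a replay of $\mathsf N_k$ has the same law as training episode $k$. So $K\,\mathbb E\tau$ is the expected length of training. The start and goal of training episode $k$ are uniform on $U$ and independent of $\mathsf N_k$. Proposition 6(ii) gives

$$
\mathbb E\tau\le(1+2\zeta)^2\,\mathbb E\langle\underline d\rangle+R/K,\qquad R/K\le4.17\,\zeta\ell. \tag{10}
$$

Put $d_-=\min\{\underline d,d\}$. Proposition 6(i) and (5) give $\mathbb E\langle\underline d\rangle\le\mathbb E\langle d_-\rangle+\zeta\ell$. Substituting into (9),

$$
\mathbb E\langle W\rangle\le(1+\zeta)(1+2\zeta)^2\,\mathbb E\langle d_-\rangle+6\zeta\ell .
$$

Define $G(s,g)=(1+2\zeta)^2W_g(s)-d_-(s,g)$. Since $(1+\zeta)(1+2\zeta)^4\le1+10\zeta$,

$$
\mathbb E\langle G\rangle\le10\zeta\,\langle d+\ell\rangle. \tag{11}
$$

**Resolved pairs.** We first show that $W_g\ge d(\cdot,g)$. The function $u=\min\{W_g,d(\cdot,g)\}$ satisfies the hypothesis of (1). Indeed, use the minimizing action of (7) where $W_g(s)<d(s,g)\le H$, and an optimal action elsewhere. Thus $d(\cdot,g)\le u\le W_g$.

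It follows that $G\ge d-d_-\ge0$. Call a pair *wide* if $G>80\zeta(d+\ell)$ there. By (11), the wide pairs contribute at most $\Phi(U)/8$ to $\Phi$ in expectation.

Now work on $\mathcal G$ and take a pair that is not wide. Since $80\zeta\le1/5$ and $d-\underline d\le G$, we have $\underline d+\ell\ge\frac45(d+\ell)$. By (8),

$$
\overline d-\underline d\le G\le100\zeta(\underline d+\ell),\qquad \overline d\le d+\tfrac15(d+\ell)\le\tfrac45H .
$$

The pair satisfies (4), so it is removed unless the round is void.

**Void rounds.** A shortage of samples at $x$ forces each of the last $\iota$ counts $C_{r,x}$ to be strictly smaller than each of the first $\iota$. By exchangeability, this has probability at most $\binom{2\iota}{\iota}^{-1}\le2^{-\iota}$. Over all pairs, the probability is at most $\beta$.

The round has at most $3\iota K$ episodes. By (10) and $\underline d\le H$, their average expected length is at most $3H$. By Proposition 6(ii), the carrier makes at most $6H\iota K+R\le9H\iota K$ steps in expectation. Markov's inequality bounds the probability of reaching $B$ steps by $18H\iota K/B<1/16$.

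Combining these bounds,

$$
\mathbb E\,\Phi(U')\le\Bigl(\frac18+\frac1{16}+3\beta\Bigr)\Phi(U)\le\frac12\Phi(U).\qquad∎
$$

## Appendix D: Proof of Theorem 1

By Lemma 7(i) and (5), every non-void round at every scale is sound, except with probability $\sum_{H=2,4,\dots}\delta/(2H)=\delta/2$.

Let $H^\star$ be the least power of two with $H^\star\ge2D$, so $H^\star<4D$. At that scale, $\Phi$ starts below $2S^2H^\star$, and it is at least $2$ while $U$ is nonempty. By Lemma 7(ii), the probability that the scale is reached and ends with $U\ne\emptyset$ is at most $S^2H^\star2^{-\iota}\le\delta/2$.

Assume that neither failure occurs. The algorithm then stops at a scale $H\le H^\star$.

**Accuracy.** Every pair $(s,g)$ with $s\ne g$ satisfied (4) in some round, and $\widehat d$ is the minimum over rounds. Hence $\widehat d(s,g)<H$. Using $\underline d\le d$ and $\ell\le1+4\theta D\le d+4\theta D$, we also get

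$$
\widehat d\le d+100\zeta(2d+4\theta D)\le d+\varepsilon(d+\theta D).
$$

Next let $\overline d$ come from the round that attains the minimum at $(s,g)$. Soundness gives

$$
1+P_{s,\widehat\pi(s,g)}\widehat d(\cdot,g)\le1+P_{s,\widehat\pi(s,g)}\overline d(\cdot,g)\le\overline d(s,g)=\widehat d(s,g).
$$

By (1), $d^{\widehat\pi}\le\widehat d$. This proves (2).

**Time.** Scale $H$ uses at most

$$
\iota B=\mathcal O\bigl(HSA\min\{H,1/\theta\}\,\iota^4/\varepsilon^2\bigr)
$$

steps. Summing over the powers of two below $4D$ gives the stated bound. ∎

## Appendix E: Proof of Theorem 2

The constructions adapt the tree of Jaksch et al. (2010). Let $h\ge1$ be the largest integer with $2^{h+1}\le S$. Put $\Lambda=D_0/3\ge2(h+1)$ and $\rho=20\varepsilon\le1/2$.

The states are the nodes of a complete binary tree of depth $h$ and one further state $g$, where the learner starts. At an internal node, action $1$ leads to the left child and all other actions lead to the right child. One leaf is called $z$. The other $m=2^h-1\ge S/8$ leaves are *test states*.

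We compare a null model with alternatives that each change a Bernoulli parameter from $p$ to $p'$ at one pair $x$. Let $\mathbb P_0$ and $\mathbb P_x$ be the laws of the run, and let $C_x$ count the plays of $x$. Pinsker's inequality, the chain rule and $\mathrm{KL}\le\chi^2$ give, for every event $F$,

$$
2\bigl(\mathbb P_x(F)-\mathbb P_0(F)\bigr)^2\le\mathbb E_0[C_x]\,\frac{(p-p')^2}{p'(1-p')}. \tag{12}
$$

**Part (i).** Under every action, $z$ moves to $g$ with probability $1/\Lambda$, and $g$ moves to the root with probability $1/\Lambda$. Otherwise these states stay put.

In the null model, every action at a test state leads to $z$ with probability $p=\frac12\max\{\theta,1/\Lambda\}$, and to $g$ otherwise. The alternative for a test pair $x=(s,a)$ uses $p'=(1-\rho)p$ at $x$. All these models have diameter at most $2\Lambda+2h+1\le D_0$, as one sees by routing through $g$.

The distance $d(s,g)$ equals $1+\Lambda p$ in the null model and is smaller by $\rho\Lambda p$ in the alternative. In both, the permitted error at $(s,g)$ is at most

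$$
\varepsilon(1+\Lambda p+3\theta\Lambda)\le9\varepsilon\Lambda p<\rho\Lambda p/2 .
$$

For estimation, let $F_x=\{\widehat d(s,g)<1+\Lambda p(1-\rho/2)\}$. For policies, let $F_x=\{\widehat\pi(s,g)=a\}$. In either case $\mathbb P_x(F_x)\ge3/4$. Moreover, $\mathbb P_0(F_x)\le1/2$ for at least $mA/2$ test pairs.

Each play at a test state is preceded by its own exit from $g$. The expected number of such exits is at most $T/\Lambda$. One of those $mA/2$ pairs therefore has $\mathbb E_0C_x\le2T/(\Lambda mA)$.

The fraction in (12) is at most $4p\rho^2$. We obtain $T\ge\Lambda mA/(64p\rho^2)$, which is the claimed order.

**Part (ii).** Now $z$ moves to the root with probability $1/\Lambda$ and otherwise stays put, while $g$ moves to the root at once. At a test state, action $1$ returns to the root. Every other action leads to $g$ with probability $p=1/\Lambda$ and otherwise stays put. An alternative raises this probability to $p'=p/(1-\rho)$ at one of these $m(A-1)$ pairs.

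Let $p_{\max}$ be the largest of these probabilities. Then $d(z,g)=\Lambda+h+1/p_{\max}$. Every other state reaches the root within $h+1\le\Lambda$ steps, and the root reaches every tree node within $h$ steps. Hence $D=d(z,g)\le D_0$.

The diameter is $2\Lambda+h$ in the null model and is smaller by $\rho\Lambda$ in each alternative. The permitted error is at most $3\varepsilon\Lambda<\rho\Lambda/2$. The event $\{\widehat D<2\Lambda+h-\rho\Lambda/2\}$ thus has probability at most $1/4$ under the null and at least $3/4$ under each alternative.

Some pair has $\mathbb E_0C_x\le T/(m(A-1))$, with or without a simulator. The fraction in (12) is at most $4\rho^2/\Lambda$. Therefore $T\ge\Lambda m(A-1)/(8\rho^2)$. ∎
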